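# On the Length of Loop Formulas with Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Meng showed that the stable models of a function-free sentence in normal form can be described in first-order logic, by loop formulas, if the sentence has a finite complete set of loops. We determine how long a first-order description in the same signature has to be. For such sentences with $n$ symbols, the shortest description has worst-case length $2^{\Theta(n\log n)}$. If the quantifier rank must be at most $2n$, as it is for loop formulas, the worst case is $2^{2^{\Theta(n\log n)}}$. The lower bounds hold on finite interpretations, for three-rule programs with two predicates of growing arity and existential quantifiers in one head. Unlike the propositional lower bound of Lifschitz and Razborov, they rest on no conjecture. We also show that for disjunctive programs in the same class, on universes with at least two elements, a polynomial-time translation exists if and only if NP is contained in polylogarithmic space.

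## Introduction

Lin and Zhao (2004) proved that adding loop formulas to the completion of a nondisjunctive propositional program eliminates exactly the models that are not stable. There can be exponentially many loop formulas. Lifschitz and Razborov (2006) showed that no equivalent translation into propositional formulas has polynomial size, assuming that $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$.

Chen et al. (2006) introduced loop formulas that retain variables. Lee and Meng (2008; 2011) generalized them to arbitrary sentences and connected them with the operator SM of Ferraris, Lee and Lifschitz (2007). Their reducibility theorem says that the second-order sentence $\mathrm{SM}[F]$ has a first-order equivalent whenever $F$ is function-free, is in normal form, and has a finite complete set of loops. We call such sentences *loop-finite*. Lee and Meng used the theorem to answer queries about programs with explicit quantifiers by means of a first-order theorem prover.

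However, the theorem does not say how long the first-order sentence is, or whether another translation could be much shorter. The lower bound inherited from the propositional case depends on an open problem in complexity theory.

In this paper we answer both questions without such an assumption. For a list $\mathbf x=(x_1,\dots,x_k)$ with $k\ge3$, let
$$\tau\mathbf x=(x_2,x_1,x_3,\dots,x_k),\qquad \rho\mathbf x=(x_2,\dots,x_k,x_1).$$
Consider the following program $\Pi_k$:
$$
\begin{array}{rcl}
q(\mathbf x,y)&\leftarrow&\mathit{not}\ \mathit{not}\ q(\mathbf x,y)\\
\exists\mathbf x\,(q(\mathbf x,y)\land p(\mathbf x))&\leftarrow&\mathit{not}\ \mathit{not}\ \exists\mathbf z\,q(\mathbf z,y)\\
p(\rho\mathbf x)\land p(\tau\rho\mathbf x)&\leftarrow&p(\mathbf x),\ p(\tau\mathbf x).
\end{array}
\tag{1}
$$
It is loop-finite and has length $O(k)$. We will prove the following.

- Every first-order sentence of the same signature that is equivalent to $\mathrm{SM}[\Pi_k]$, even just on finite interpretations, has length at least $(k!)^{1/2-o(1)}$.
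- If that sentence has quantifier rank $O(k)$, then its length is $2^{\Omega(k!/(k^2\log k))}$.
- The translation by loop formulas has quantifier rank $O(k)$ and length at most $2^{k!+O(k\log k)}$.

Thus loop formulas are nearly optimal for this program among translations of comparable rank. We also give a translation of all loop-finite sentences that saves one exponential by using exponentially many quantifiers. The other exponential cannot be saved.

The lower bound comes from the second rule of (1). Its existential head lets each element $y$ of the universe stand for a long propositional clause, and stability then expresses that a set of clauses is unsatisfiable. A first-order sentence becomes a circuit whose inputs are the possible clauses. There are so many of these that the circuit is shallow relative to its input length, and methods for small-depth circuits apply.

After reviewing the definitions, we prove the upper bounds. We then derive the lower bounds from a lemma on sets of clauses, which is proved in a section of its own. Finally we show that a similar result for disjunctive programs would separate NP from logarithmic space.

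## Review of Stable Models and First-Order Loop Formulas

Formulas are built from atoms, equalities and $\bot$ using $\land,\lor,\to,\forall,\exists$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. There are no function constants of positive arity. The *length* of a formula is its number of symbol occurrences, where a variable or a constant counts as one symbol. Its *rank* is the nesting depth of its quantifiers, each of which binds one variable. Logarithms are to base 2.

Let $\mathbf p$ list the predicate constants of a sentence $F$. The *stable models* of $F$ are the models of
$$\mathrm{SM}[F]\;=\;F\land\neg\exists\mathbf u\,(\mathbf u<\mathbf p\land F^*(\mathbf u)).$$
Here $\mathbf u<\mathbf p$ says that each $u_i$ is contained in $p_i$, at least one of them properly. The operation $^*$ replaces $p_i(\mathbf t)$ with $u_i(\mathbf t)$, preserves equalities and $\bot$, commutes with $\land,\lor,\forall,\exists$, and turns $G\to H$ into $(G^*\to H^*)\land(G\to H)$.

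An occurrence in a formula is *positive* if it lies in the antecedents of an even number of implications, and *strictly positive* if it lies in none. A formula is *negative* if no atom occurs strictly positively in it. An *extended program* is a finite set of rules $H\leftarrow G$ in which all implications of $G$ and $H$ lie within negative formulas. A *disjunctive program* has only rules
$$A_1;\dots;A_i\leftarrow B_1,\dots,B_j,H\tag{2}$$
where $H$ is negative and the other members are atoms. We identify a program with the conjunction of the universal closures of its rules, read as implications.

We assume that sentences are *rectified*, so that different quantifiers bind different variables. An atom $A$ *depends on* an atom $B$ in $F$ if some implication $G\to H$ occurs strictly positively in $F$, the atom $A$ occurs strictly positively in $H$, and $B$ occurs positively in $G$ outside all negative subformulas of $G$. The *dependency graph* of $F$ has all atoms of the signature as vertices. It has an edge from $A\theta$ to $B\theta$ for each such pair $A,B$ and each substitution $\theta$.

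A *loop* is a nonempty finite set of atoms that induces a strongly connected subgraph. A set $\Gamma$ of loops is *complete* if every loop is a substitution instance of a member of $\Gamma$.

Let $Y$ be a nonempty finite set of atoms whose variables do not occur in $F$. The formula $\mathit{NFES}_F(Y)$ is defined by the same recursion as $F^*$, except that an atom $p(\mathbf t)$ becomes
$$p(\mathbf t)\land\bigwedge_{p(\mathbf t')\in Y}\mathbf t\ne\mathbf t'.\tag{3}$$
The *loop formula* of $Y$ is the universal closure of $\bigwedge Y\to\neg\mathit{NFES}_F(Y)$.

As in (Lee and Meng 2011), a sentence is in *normal form* if the arguments of every strictly positive atom are distinct variables.¹ It is *loop-finite* if it is in normal form and has a finite complete set of loops. We use three facts from (Lee and Meng 2008, Propositions 3 and 5 and Lemma 6).

- **(F1)** $\mathrm{SM}[F]$ entails the loop formula of every nonempty finite set of atoms.
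- **(F2)** If $F$ is loop-finite and $\Gamma$ is a finite complete set of loops, then $\mathrm{SM}[F]$ is equivalent to the conjunction of $F$ and the loop formulas of the members of $\Gamma$.
- **(F3)** If $H$ is negative, then $\mathit{NFES}_H(Y)$ is equivalent to $H$.

¹ The 2008 paper only excludes object constants from these atoms. That is too weak for (F2), as $\forall x(p(a,b)\to q(x))\land\forall y(q(y)\to p(y,y))$ shows on a one-element universe. Program (1) meets both definitions.

**Example 1.** Program $\Pi_k$ is an extended program in normal form. Its first two rules have negative bodies, so only the third creates dependencies. Hence a loop is either a single $q$-atom or a set of $p$-atoms whose argument lists are rearrangements of one another. Up to renaming there are at most $(k+1)^{k+1}+k^k2^{k!}$ loops, so $\Pi_k$ is loop-finite. Each loop has at most $k+1$ variables and at most $k!$ atoms. The sentence given by (F2) therefore has rank $O(k)$ and length at most $2^{k!+O(k\log k)}$.

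## Upper Bounds for Loop-Finite Sentences

**Proposition 1.** *Let $F$ be a loop-finite sentence of length $n$. Then $\mathrm{SM}[F]$ is equivalent to*

*(a) a first-order sentence of rank at most $2n$ and length $2^{2^{O(n\log n)}}$, and*

*(b) a first-order sentence of length $2^{O(n\log n)}$.*

Let $k$, with $1\le k\le n$, bound the arities in $F$. Let $\mathit{At}$ be the set of atoms formed from the predicate and object constants of $F$ and new variables $\mathbf x=(x_1,\dots,x_k)$. Then $|\mathit{At}|\le n(2n)^k$. The proof uses the following lemma. Its first step is essentially the criterion of Chen et al. (2006) for having a finite complete set of loops.

**Lemma 1.** *If $F$ is loop-finite, then $\mathrm{SM}[F]$ is equivalent to*
$$F\land\forall\mathbf x\bigwedge_{\emptyset\ne Y\subseteq\mathit{At}}\Big(\bigwedge Y\to\neg\mathit{NFES}_F(Y)\Big).\tag{4}$$

**Proof.** We first show that all atoms of a loop contain the same variables. Suppose that a variable occurs in a member $A$ of a loop but not in a member $B$. Renaming it to each of $j$ new variables gives $j$ loops that share $B$. Their union is a loop with at least $j$ atoms. For large $j$ this contradicts the existence of a finite complete set, because substitution cannot increase the size of a set.

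So every loop has at most $k$ variables, and the loops contained in $\mathit{At}$ form a complete set. By (F2), formula (4) entails $\mathrm{SM}[F]$. The converse follows from (F1). ∎

**Proof of Proposition 1.** The formula $\mathit{NFES}_F(Y)$ has the same rank as $F$. Its length is $O(n^2|Y|)$, since each atom gains $O(k|Y|)$ symbols and each implication is copied once. Thus (4) satisfies (a).

For (b), take new variables $z$ and $z_A$ for $A\in\mathit{At}$, and let them represent the set $Y=\{A:z_A=z\}$. Define $F'$ in the same way as $\mathit{NFES}_F(Y)$, with
$$p(\mathbf t)\land\bigwedge_{p(\mathbf t')\in\mathit{At}}\big(z_{p(\mathbf t')}=z\to\mathbf t\ne\mathbf t'\big)$$
in place of (3). Consider the universal closure of
$$\Big(\bigvee_{A\in\mathit{At}}z_A=z\Big)\land\bigwedge_{A\in\mathit{At}}(z_A=z\to A)\;\to\;\neg F'.\tag{5}$$
It has length $O(n^2|\mathit{At}|)$ and is entailed by (4). If the universe has at least two elements, then every $Y$ is represented, so $F$ and (5) together are equivalent to (4).

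On a one-element universe, the truth of the loop formula of $Y$ depends only on which predicate constants occur in $Y$. It therefore suffices to add one loop formula for each of the fewer than $2^n$ nonempty sets of predicate constants. By (F1), this loses no stable models. ∎

On universes with at least two elements, this construction has length $n^{O(k)}$. The growing arity in program (1) is therefore necessary for a superpolynomial lower bound on such universes.

## Lower Bounds for Programs with Explicit Quantifiers

### Length and Rank

We say that a first-order sentence, or a set of sentences, *describes* $\Pi_k$ if it is in the signature $\{p,q\}$ and its finite models are exactly the finite stable models of $\Pi_k$.

**Proposition 2.** *There is a constant $\gamma>0$ such that, for all integers $k\ge3$ and $r\ge1$, every first-order sentence of length $s$ and rank at most $r$ that describes $\Pi_k$ satisfies*
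$$r\,(r+\log s)\ \ge\ \gamma\,\frac{k!}{k\log k}.$$

Taking $r=s$ gives $s\ge(k!)^{1/2-o(1)}$. Taking $r=O(k)$ gives $\log s=\Omega(k!/(k^2\log k))$. These are the lower bounds stated in the introduction. Since $\Pi_k$ has length $O(k)$, we can choose $k=\Theta(n)$ and match both parts of Proposition 1.

**Corollary 1.** *In the worst case over loop-finite sentences $F$ of length at most $n$, the shortest first-order sentence of the same signature that is equivalent to $\mathrm{SM}[F]$ has length $2^{\Theta(n\log n)}$. The shortest one of rank at most $2n$ has length $2^{2^{\Theta(n\log n)}}$.*

The next corollary says that any replacement for loop formulas needs either an exponentially long axiom or doubly exponentially many axioms.

**Corollary 2.** *Let $0<\varepsilon<1/2$, and let $k$ be sufficiently large. Any set of sentences that describes $\Pi_k$, and whose members have length at most $(k!)^{1/2-\varepsilon}$, has more than $2^{\sqrt{k!}}$ members.*

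**Proof.** Otherwise the conjunction of the set has rank at most $(k!)^{1/2-\varepsilon}$ and length $s$ with $\log s=O(\sqrt{k!})$. The left-hand side in Proposition 2 is then $O((k!)^{1-\varepsilon})$, which is too small. ∎

It also follows that recursion cannot be removed from $\Pi_k$ cheaply. A sentence is *tight* if its dependencies between predicate constants are acyclic. For a tight sentence of length $s$, one loop formula per predicate constant suffices (Lee and Meng 2011, Corollary 3), and the resulting description has length $O(s^3)$. So every tight sentence in the signature $\{p,q\}$ with the same stable models as $\Pi_k$ has length $2^{\Omega(k\log k)}$.

The proof of Proposition 2 uses the three lemmas below.

### Stability and Unsatisfiability

Let $N=k!/2$, and let $P$ be the set of lists that are permutations of $(1,\dots,k)$. The map $\tau$ divides $P$ into $N$ pairs. We identify $P$ with the literals over $N$ propositional variables, in such a way that $\tau$ is complementation. A clause is then a subset of $P$.

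Let $\mathcal C$ be a set of nonempty clauses. A vector $X\in\{0,1\}^{\mathcal C}$ *selects* the clauses $c$ with $X_c=1$. Let $\mathit{Unsat}_{\mathcal C}(X)$ be 1 if the selected clauses are jointly unsatisfiable, and 0 otherwise. Define an interpretation $I_X$ with universe $\{1,\dots,k\}\cup\mathcal C$ by
$$p^{I_X}=P,\qquad q^{I_X}=\{(\mathbf a,c): X_c=1,\ \mathbf a\in c\}.$$
The following lemma adapts the saturation technique of Eiter and Gottlob (1995).

**Lemma 2.** *$I_X$ is a stable model of $\Pi_k$ iff $\mathit{Unsat}_{\mathcal C}(X)=1$.*

**Proof.** The interpretation $I_X$ satisfies all three rules. Take $p'\subseteq P$ and $q'\subseteq q^{I_X}$. For such values of $\mathbf u$, the operation $^*$ does not change the truth values of the two doubly negated bodies. Hence $(p',q')$ satisfies $\Pi_k^*$ iff

- $q'=q^{I_X}$,
- $p'$ meets every selected clause, and
- $p'$ is closed under the third rule.

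Suppose that $p'$ is closed under the third rule and contains a complementary pair. Then $\{\mathbf a:\mathbf a,\tau\mathbf a\in p'\}$ is nonempty and closed under $\tau$ and $\rho$. These two maps generate all rearrangements, so $p'=P$. Conversely, a set without a complementary pair is a proper subset of $P$ and is trivially closed under the third rule.

Thus $I_X$ is not stable iff some consistent set of literals meets every selected clause. This holds iff the selected clauses are satisfiable. ∎

### From Sentences to AND-OR Trees

An *AND-OR tree* is a Boolean formula whose gates are conjunctions and disjunctions with any number of arguments. Its leaves are input bits, negated input bits, or constants.

**Lemma 3.** *Let $N\ge2$, $m$, $D$ and $h$ be positive integers such that*
$$16(h+D)\log N\le m\qquad\text{and}\qquad12Dm\le N.\tag{6}$$
*There is a set $\mathcal C$ of $8N\cdot2^m$ nonempty clauses over $N$ variables such that every AND-OR tree of depth at most $h$ computing $\mathit{Unsat}_{\mathcal C}$ has more than $2^{Dm/8}$ leaves.*

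We prove Lemma 3 in the next section. To apply it to long sentences we need a version of the balancing argument of Spira (1971). A formula is in *negation normal form* if it is built by binary $\land,\lor$ and quantifiers from atoms, equalities, their negations, $\top$ and $\bot$. These basic formulas have *height* 0, and each connective or quantifier above them adds one level. The *weight* of a formula is its number of occurrences of atoms and equalities.

**Lemma 4.** *A formula $G$ of weight $w\ge1$ and rank at most $r$ is equivalent to a formula in negation normal form of rank at most $r$ and height at most $3\log w+3r+2$.*

**Proof.** We use induction on $w+r$. A formula of weight 0 is equivalent to $\top$ or $\bot$. A formula in negation normal form can be negated without changing its height or rank.

Put $b=3\log w+3r$. View $G$ as a tree of binary connectives whose leaves are atomic or quantified formulas. Let $H$ be a lowest node of this tree with weight greater than $w/2$. Let $G_\top$ and $G_\bot$ result from replacing this occurrence of $H$ with $\top$ and $\bot$. Then $G$ is equivalent to
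$$(H\land G_\top)\lor(\neg H\land G_\bot).$$
It suffices to rewrite each of $G_\top$, $G_\bot$ and $H$ with height at most $b$ and rank at most $r$. The first two have weight less than $w/2$, so they are constant or the induction hypothesis applies. For $H$ there are three cases.

- If $H$ is atomic, its height is 0.
- If $H$ begins with a quantifier, the induction hypothesis for its scope gives height at most $1+3\log w+3(r-1)+2=b$.
- Otherwise $H$ has two children of weight at most $w/2$, and $w\ge2$. Each child can be rewritten with height at most $b-1$, and hence $H$ with height at most $b$. ∎

**Proof of Proposition 2.** Let $G$ be a sentence of length $s$ and rank at most $r$ that describes $\Pi_k$. Put
$$N=k!/2,\quad h=\lfloor3\log s\rfloor+3r+2,\quad D=24r,\quad m=\lceil16(h+D)\log N\rceil.$$
By Lemma 4, $G$ is equivalent to a sentence $G'$ in negation normal form of height at most $h$ and rank at most $r$.

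Suppose that $12Dm\le N$, and take $\mathcal C$ from Lemma 3. All the interpretations $I_X$ have the same universe $U$, and
$$|U|=k+8N\cdot2^m\le9N\cdot2^m\le2^{2m}.$$
Expand the quantifiers of $G'$ into conjunctions and disjunctions over $U$, as in (Immerman 1987). In $I_X$, each resulting atom or equality has a value that is either independent of $X$ or equal to one of the bits $X_c$. We obtain an AND-OR tree of depth at most $h$ with at most
$$2^h|U|^r\le2^{m+2mr}\le2^{3mr}=2^{Dm/8}$$
leaves. By Lemma 2 it computes $\mathit{Unsat}_{\mathcal C}$, contrary to Lemma 3.

Consequently $N<12Dm=O(r(r+\log s)\log N)$, with an absolute implied constant. Since $\log N\le k\log k$, the proposition follows. ∎

The proof works with a single universe. So the bound still holds if $G$ may use a linear order, arithmetic relations, or any other predicates whose interpretation depends only on the universe.

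## A Hard Set of Clauses

This section proves Lemma 3. The method is that of Rossman (2008): plant a solution in a random input, find a gate that is sensitive to a medium-sized part of the solution, and show that any one gate is unlikely to be so. Chukhin (2026) combines planting with discrete derivatives and Fourier tail bounds to obtain constant-depth lower bounds, and we use the same tools. We need depths that grow polynomially in $N$, so we give the argument in full.

### Fourier Tails

A function $g:\{0,1\}^{\mathcal C}\to\{0,1\}$ has a unique expansion
$$g(X)=\sum_{W\subseteq\mathcal C}\hat g(W)\prod_{c\in W}(-1)^{X_c},$$
and $\sum_W\hat g(W)^2\le1$. The main lemma of Linial, Mansour and Nisan (1993) states the following. If $g$ is computed from the input bits and their negations by a circuit with $d$ alternating levels of conjunctions and disjunctions and at most $B$ gates, then for every positive integer $L$,
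$$\sum_{|W|>L}\hat g(W)^2\le2B\cdot2^{-L^{1/d}/20}.\tag{7}$$

Let $\partial_cg(X)$ be the value of $g$ with $X_c$ set to 1, minus its value with $X_c$ set to 0. For $T\subseteq\mathcal C$, let $\partial_T$ be the composition of the $\partial_c$ for $c\in T$. The function $\partial_Tg$ takes integer values. So for uniformly random $X$, Parseval's identity gives
$$\Pr[\partial_Tg(X)\ne0]\le\mathbb E[(\partial_Tg(X))^2]=4^{|T|}\sum_{W\supseteq T}\hat g(W)^2.\tag{8}$$
Bounding such quantities by Fourier tails is standard; see (Tal 2017).

### Proof of Lemma 3

Conditions (6) imply that $m\ge32$ and $N\ge384$. Put $K=8N$.

**Step 1: the clauses.** We first choose a design in the sense of Nisan and Wigderson (1994). Take $m$ disjoint blocks of $12D$ variables each. Form sets $S_1,\dots,S_K$ independently, each by choosing one variable uniformly from every block. Let $j=\lceil m/(2D)\rceil$, so that $j\ge3\log N$. Two given sets share at least $j$ variables with probability at most
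$$\binom mj(12D)^{-j}\le\Big(\frac{em}{12Dj}\Big)^j\le2^{-j}\le N^{-3}.$$
There are fewer than $N^3$ pairs, so we can fix sets whose pairwise intersections are all smaller than $m/(2D)$. Any $t\le2D$ of these sets together contain at least
$$tm-\binom t2\frac m{2D}\ge\frac{tm}2$$
variables.

Let $\mathcal C$ contain, for each $S_a$, the $2^m$ clauses that consist of one literal for each variable in $S_a$. An assignment $\alpha$ to the $N$ variables falsifies exactly one clause for each $S_a$. Let $V_\alpha$ be the set of these $K$ clauses. For uniformly random $\alpha$ and every $T\subseteq\mathcal C$ with $|T|=t\le2D$,
$$\Pr[T\subseteq V_\alpha]\le2^{-tm/2}.\tag{9}$$
Indeed, the event is impossible unless the members of $T$ come from different sets $S_a$. In that case it prescribes the values of at least $tm/2$ variables.

Assume now that an AND-OR tree of depth at most $h$ with $Z\le2^{Dm/8}$ leaves computes $\mathit{Unsat}_{\mathcal C}$. Replace each gate by a chain of binary gates. This gives fewer than $Z$ binary gates. Each of them combines some of the children of an original gate. The function that it computes therefore has an AND-OR tree of depth at most $h$ with at most $Z$ leaves.

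**Step 2: the output has high degree.** For a function $g$, let $g_{X,\alpha}$ be the function of the bits in $V_\alpha$ obtained by fixing all other bits as in $X$. Its *degree* is its degree as a real multilinear polynomial.

Call $X$ *good* if every assignment falsifies more than $2N$ of the clauses that $X$ selects. For a fixed assignment and uniformly random $X$, the number of falsified selected clauses is binomial with parameters $8N$ and $1/2$. By Hoeffding's inequality it is at most $2N$ with probability at most $e^{-N}$. So $X$ is good with probability at least $1-(2/e)^N\ge1/2$.

Let $X$ be good, let $\alpha$ be arbitrary, and put $f=(\mathit{Unsat}_{\mathcal C})_{X,\alpha}$. If all its arguments are 0, then $f=0$, because $\alpha$ satisfies the remaining clauses. If at most $2N$ of its arguments are 0, then $f=1$, because at most $2N$ of the clauses selected by $X$ have been dropped.

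Write $1-f$ as a polynomial in the complemented arguments. This polynomial is nonzero. It has no monomial of degree at most $2N$: otherwise a monomial of least degree would give a point with at most $2N$ zeros at which $1-f\ne0$. Hence $f$ has degree greater than $2N$, and so greater than $D$.

**Step 3: some gate has medium degree.** Keep $X$ good and $\alpha$ arbitrary. Leaves have degree at most $1\le D$. Since $g\land g'=gg'$ and $g\lor g'=g+g'-gg'$, the degree at a binary gate is at most the sum of the degrees at its children. So a lowest gate $g$ for which $g_{X,\alpha}$ has degree greater than $D$ has degree $t\le2D$.

Let $T\subseteq V_\alpha$ index a monomial of degree $t$ in $g_{X,\alpha}$. Then $\partial_T(g_{X,\alpha})$ is a nonzero constant, and in particular $\partial_Tg(X)\ne0$.

Now choose $X$ and $\alpha$ independently and uniformly. With probability at least $1/2$, such a gate and such a set exist. By the union bound and (9),
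$$\frac12\le\sum_g\ \sum_{t=D+1}^{2D}2^{-tm/2}\sum_{|T|=t}\Pr[\partial_Tg(X)\ne0],\tag{10}$$
where $g$ ranges over the binary gates and $T$ over subsets of $\mathcal C$.

**Step 4: each gate contributes little.** Fix a binary gate $g$. If it computes a constant, it contributes nothing. Otherwise, remove the constants from its AND-OR tree and insert unary gates. This gives a circuit with $2h$ alternating levels and at most $2hZ\le2^{2N}$ gates. Put $L=(80N)^{2h}$. By (7),
$$\sum_{|W|>L}\hat g(W)^2\le2\cdot2^{2N}\cdot2^{-4N}\le2^{-N}.$$
For $t\le2D$, conditions (6) give
$$|\mathcal C|^t\le2^{4Dm}\le2^N,\qquad4L\le(160N)^{2h}\le N^{4h}\le2^{m/4}.$$
Summing (8) over all $T$ of size $t$, and separating the sets $W$ of size at most $L$ from the others, we get
$$
\begin{aligned}
\sum_{|T|=t}\Pr[\partial_Tg(X)\ne0]
&\le4^t\sum_W\binom{|W|}t\hat g(W)^2\\
&\le4^t\big(L^t+|\mathcal C|^t2^{-N}\big)\le2\cdot2^{tm/4}.
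\end{aligned}
$$
Substituting in (10) yields
$$\frac12\le2Z\sum_{t>D}2^{-tm/4}\le2Z\cdot2^{-Dm/4}\le2\cdot2^{-Dm/8}\le\frac18,$$
because $Dm\ge32$. This contradiction proves Lemma 3. ∎

## Disjunctive Programs

It is natural to ask whether Proposition 2 needs the existential quantifiers in the head of (1). Let $\mathrm{polyL}$ be the class of problems that can be decided in deterministic polylogarithmic space.

**Proposition 3.** *The following two statements are equivalent.*

*(a) $\mathrm{NP}\subseteq\mathrm{polyL}$.*

*(b) Some polynomial-time algorithm turns every loop-finite disjunctive program $\Pi$ into a first-order sentence of the same signature that is equivalent to $\mathrm{SM}[\Pi]$ on all interpretations with at least two elements.*

Thus a superpolynomial lower bound for these programs on such interpretations would prove that NP differs from logarithmic space. Proposition 2 uses only interpretations with at least two elements, so it refutes the analogue of (b) for extended programs outright.

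**Proof.** *From (b) to (a).* Split the third rule of (1) into two rules with atomic heads. Replace the first two rules by
$$
\begin{array}{rcl}
q(\mathbf x,\mathbf y,\mathbf z)&\leftarrow&\mathit{not}\ \mathit{not}\ q(\mathbf x,\mathbf y,\mathbf z)\\
p(\mathbf x);\,p(\mathbf y);\,p(\mathbf z)&\leftarrow&\mathit{not}\ \mathit{not}\ q(\mathbf x,\mathbf y,\mathbf z).
\end{array}
$$
This disjunctive program is loop-finite, as in Example 1.

Given a 3-CNF formula of length $\ell$ with variables numbered at most $\ell$, choose the least $k\ge3$ with $k!/2\ge\ell$. Then $k=O(\log\ell)$. Let the permutations $\mathbf a\in P$ with $a_1<a_2$, in lexicographic order, represent the positive literals. On the universe $\{1,\dots,k\}$, interpret $p$ as $P$ and $q$ as the set of triples of literals that form the given clauses. By the proof of Lemma 2, this interpretation is stable iff the formula is unsatisfiable.

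The sentence given by (b) has length $k^{O(1)}$. It can be constructed and evaluated in space $k^{O(1)}$, with each $q$-atom decided by scanning the input. Hence 3-SAT is in polyL. As 3-SAT is NP-complete under logarithmic-space reductions, (a) follows.

*From (a) to (b).* Let $\Pi$ have length $n$. We will express (4) by a short sentence. Fix a model of $\Pi$ and values for $\mathbf x$. Each member of $\mathit{At}$ then denotes a *fact*, that is, a predicate constant with a tuple of elements.

An *instance* of a rule (2) is a choice of values for its free variables. A *profile* of an instance records

- the rule and the truth value of $H$,
- the truth value of each atom $A_1,\dots,A_i,B_1,\dots,B_j$, and
- for each of these atoms, a member of $\mathit{At}$ that denotes the same fact, or a mark that there is none.

Let $\Delta$ be the table of bits that says which members of $\mathit{At}$ are true, which pairs of them denote the same fact, and which profiles occur. We code a member of $\mathit{At}$ by writing its predicate constant and each of its arguments in unary. The entries of $\Delta$ can then be indexed by all bit strings of some length $n^{O(1)}$, with entry 0 at strings that are not codes.

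By (F3), $\mathit{NFES}_\Pi(Y)$ says that every instance remains true when the facts denoted by $Y$ are made false and the value of $H$ is kept. This can be checked from $\Pi$, $\Delta$ and $Y$. So the question

> Is there a nonempty $Y\subseteq\mathit{At}$ such that $\bigwedge Y\land\mathit{NFES}_\Pi(Y)$ holds?

is an instance of one fixed NP problem with input $(\Delta,\Pi)$. By (a), a fixed deterministic machine answers it in space $n^{O(1)}$.

Represent bits by equalities $z_i=z$. On a universe with at least two elements, quantification over $z_i$ is then quantification over a bit. The entry of $\Delta$ at a given index is defined by a first-order formula of length $n^{O(1)}$, as follows.

- An atom $p(\mathbf t)$ denotes the same fact as a coded member of $\mathit{At}$ iff the code names $p$ and each $t_i$ equals the term named in position $i$. This takes one disjunction over at most $2n$ terms for each position.
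- No member denotes that fact iff some $t_i$ differs from all of $\mathbf x$ and from all object constants.
- The first two kinds of entries are obtained from the first of these formulas by a disjunction over predicate constants and existential quantifiers over their arguments.
- An entry for a profile is obtained by a disjunction over the rules and existential quantifiers over the free variables of each rule.

A configuration of the machine, including the position of its input head, has $n^{O(1)}$ bits. The one-step relation between configurations is therefore defined by a formula of polynomial length, which uses the formula above to read $\Delta$. Repeated squaring with one copy of the relation per round (Savitch 1970; Stockmeyer and Meyer 1973) gives a formula $R(\mathbf x,z)$ of polynomial length that expresses acceptance.

All these formulas can be constructed in polynomial time. By Lemma 1, the sentence $\Pi\land\forall\mathbf x\,\forall z\,\neg R(\mathbf x,z)$ is as required. ∎

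## Conclusion

We have obtained the following results on first-order translations of loop-finite sentences into the same signature.

- The optimal worst-case length is $2^{\Theta(n\log n)}$. The lower bound is unconditional and holds for extended programs with three rules.
- At rank at most $2n$, the optimal worst-case length is $2^{2^{\Theta(n\log n)}}$, and loop formulas attain it.
- For disjunctive programs, on universes with at least two elements, a polynomial-time translation exists exactly when $\mathrm{NP}\subseteq\mathrm{polyL}$.

The closest earlier result is the conditional bound of Lifschitz and Razborov (2006), which applies to the smaller class of nondisjunctive propositional programs. Shen and Zhao (2014) proved an unconditional bound in the opposite direction, for translating propositional formulas into canonical programs. Chen et al. (2011) and Zhou and Zhang (2017) studied which nondisjunctive programs have a first-order description at all. We know of no earlier unconditional superpolynomial lower bound on the first-order descriptions of loop-finite sentences. On the circuit side, Lemma 3 belongs to a line of work that includes the size-depth trade-offs for cliques by Beame (1990) and Rossman (2008).

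Our bounds do not cover translations with auxiliary predicates, such as ordered completion (Asuncion et al. 2012). We also leave open the exact exponent for $\Pi_k$. Its shortest description has length at least $(k!)^{1/2-o(1)}$, and the construction in Proposition 1(b) gives $(k!)^{1+o(1)}$.
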